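# When Do Early Generative AI Models Earn Revenue? Exact Thresholds for Any Number of Tasks and Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative AI model serves many tasks at one price, and a competitor who releases later can undercut that price. For two firms, two tasks, and exponential demands with a common decay rate, Mahmood (2024) found the first mover's optimal price and a condition under which it earns nothing. We study the game without these restrictions. For any number of firms and tasks and general task-specific demands, we give a necessary and sufficient condition, valid outside a null set of markets, for the last firm to take all revenue. For two firms, we solve the first mover's problem for any number of tasks by an explicit max–min formula. The formula covers every common demand shape with strictly increasing elasticity. It also covers exponential demands whose decay rates differ by a factor of at most two, and this factor is sharp. Finally, with many firms and exponential demand, sorting suffices to decide whether *some* early firm earns revenue, yet deciding whether the *first* firm does is PSPACE-hard.

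## 1 Introduction

The provider of a generative AI model charges the same rate whether its users write code, solve equations, or draft emails. Users can retry a failed prompt, so on each task they prefer the model with the lowest expected cost per satisfactory answer. A firm that releases late therefore has a choice. It can charge a high price and serve the tasks where its advantage is greatest, or charge a low price and serve them all. Earlier firms earn revenue only if it prefers the high price.

Mahmood (2024) introduced this game for two firms and wrote the first mover's problem as a bi-level program. The main structural result of that paper (Theorem 4) solves the program for two tasks with demands $a_1e^{-bp}$ and $a_2e^{-bp}$. If $\kappa_1>\kappa_2$ are the latecomer's performance ratios on these tasks, the first mover earns nothing when $\kappa_2/\kappa_1>a_1/(a_1+a_2)$ (Proposition 1 there).

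The two-task analysis leaves several questions open. With more tasks, the first mover must choose which tasks to concede. With unequal price sensitivities, lowering its price may provoke undercutting. With more firms, each price affects the decisions of all later entrants. We obtain three results.

1. **An exact threshold determines when the last firm takes the market.** For any number of firms and tasks and general demands, the last firm shuts out all earlier firms together if and only if it would shut out each one alone. Each of these pairwise conditions compares performance ratios with a threshold computed from demand (Theorem 1). The statement omits a null set of borderline markets, which is empty for the demand families below.

2. **Against one competitor, the optimal price is explicit for any number of tasks.** Under a condition on elasticities, the bi-level program reduces to a max–min formula that can be evaluated in one pass through the sorted tasks (Theorem 2). Mahmood's theorem is the case of two tasks with a common exponential shape. Our condition allows exponential decay rates to differ by a factor of two, and the conclusion fails for every larger factor.

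3. **Against many competitors, the first mover's problem is PSPACE-hard.** This holds with exponential demand and a common decay rate, even for deciding whether the first mover's revenue is positive (Theorem 3).

All proofs are in Appendix A.

## 2 Related literature

**Pricing generative AI.** The closest work is Mahmood (2024). We take from it the model of user choice, the ranking of tasks by competitive ratio, and the Lambert function expression for two tasks. We know of no earlier solution of the first mover's problem in this game beyond that case. Other recent models concern a provider's token price and default design (Gundogan et al., 2026) and platforms' choice of models (Wei et al., 2026).

**Sequential price competition.** The follower's advantage in price games is classical (Gal-Or, 1985), as is the idea of pricing so that a rival prefers not to undercut (Gelman and Salop, 1983; Deneckere et al., 1992). Shaked and Sutton (1983) show that limited consumer heterogeneity limits the number of active firms under vertical differentiation. Lucier and Saxena (2025) and Babaioff et al. (2026) show how a leader can earn revenue by committing to lotteries, whereas our firms post single prices. Increasing elasticity is a standard condition in pricing (Lariviere, 2006).

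**Complexity of equilibria.** Subgame perfect play is PSPACE-hard in sequential scheduling and matching games (Paes Leme et al., 2012; Kawase et al., 2018). Like the latter work, we reduce from quantified Boolean formulas. Hajiaghayi and Shin (2026) prove PPAD-completeness for simultaneous pricing in Bertrand networks. They use price anchors and two nearly equal revenue peaks to turn a continuous price into a binary choice. Our reduction uses similar devices for pure strategies in a sequential game.

## 3 Main model

### 3.1 Problem setup

**Tasks.** There are $T$ tasks. The firm that serves task $t$ at price $p$ earns $pD_t(p)$ from it.

**Assumption 1.** Each $D_t:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $pD_t(p)\to0$ as $p\to\infty$.

This assumption is in force throughout. The *base demand* of task $t$ is $a_t:=D_t(0)$. For $S\subseteq[T]$, define
$$a(S):=\sum_{t\in S}a_t,\qquad F_S(p):=p\sum_{t\in S}D_t(p),\qquad G_S(x):=\max_{0\le p\le x}F_S(p),$$
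and write $F_t$ for $F_{\{t\}}$. Thus $G_S(x)$ is the best revenue from $S$ under a price cap $x$. For nonempty $S$, it is continuous, non-decreasing, and positive for $x>0$. Since $F_S(x)\le G_S(x)\le xa(S)$,
$$G_S(x)/x\to a(S)\quad\text{as }x\downarrow0. \tag{1}$$

**Firms.** Firms $1,\dots,N$ move in order and observe all previous moves. Model $i$ succeeds on a prompt for task $t$ with probability $V_{it}\in(0,1)$. Each *early firm* $i<N$ either stays out and receives zero, or pays a release cost $f\ge0$ and posts a price $p_i\in[0,\infty]$. The *latecomer*, firm $N$, always posts a price and pays no cost. An infinite price earns nothing.

A small positive $f$ keeps out firms that cannot earn anything. Without it, a firm whose model is identical to the latecomer's would be willing to post price zero and erase everyone's revenue. We do not need this cost when $N=2$.

### 3.2 User choice and equilibrium

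Users prompt until they succeed, so model $i$ costs $p_i/V_{it}$ on task $t$. Each task goes to a cheapest firm in the market.

To handle ties, we treat the users of each task as one player who selects a firm after all prices are posted, one task at a time. This player receives $-c/(1+c)$ for a cost $c\in[0,\infty]$, and $-2$ for selecting an absent firm. An *equilibrium* is a pure subgame perfect equilibrium.

Every finite-horizon game of perfect information with fixed compact metric action sets and continuous payoffs has such an equilibrium (Harris, 1985). Our game is of this kind, with staying out as an isolated action. Equilibria therefore always exist.

## 4 Pricing under general demand

We first describe the latecomer's response, and then determine when it leaves anything for the early firms.

### 4.1 Pricing last

Let $\kappa_{it}:=V_{Nt}/V_{it}$ be the latecomer's *competitive ratio* against firm $i$ on task $t$. The latecomer is a cheapest firm on $t$ exactly when $p_N\le c_t:=\min_i\kappa_{it}p_i$. The minimum is over early firms in the market, and is $\infty$ if there are none.

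**Lemma 1.** *In every equilibrium and after any moves of the early firms, $p_N$ maximizes*
$$R(p):=p\sum_{t:\,p\le c_t}D_t(p).$$
*If all posted early prices are positive, the latecomer wins exactly the tasks with $p_N\le c_t$, and there is at least one such task.*

Ties therefore favor the latecomer whenever revenue is at stake. For $N=2$ and $f=0$, we recover the game of Mahmood (2024).

### 4.2 Pricing ahead of the competition

Let $\underline\kappa_i:=\min_t\kappa_{it}$ and $S_{it}:=\{s:\kappa_{is}\ge\kappa_{it}\}$. Suppose that firm $i$ is the only early firm in the market and posts $q$. Serving every task gives the latecomer at best $G_{[T]}(\underline\kappa_iq)$. It can do better by concentrating on $S_{it}$ if
$$G_{S_{it}}(\kappa_{it}q)>G_{[T]}(\underline\kappa_iq). \tag{2}$$

We call firm $i$ *viable* if (2) holds for some $q\in(0,\infty)$ and some $t$ with $\kappa_{it}>\underline\kappa_i$. It is *excluded* if the reverse strict inequality holds for all such $q$ and $t$, and *borderline* otherwise. For $\emptyset\ne S\subsetneq[T]$, define the threshold
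$$\theta(S):=\sup\{\rho>0:\ G_S(x)>G_{[T]}(\rho x)\text{ for some }x>0\}.$$
It depends only on the demand functions.

**Theorem 1.** *Let $N\ge2$ and $T$ be arbitrary, and suppose that no early firm is borderline. There is $f_0>0$ such that, for every $f\in(0,f_0)$, the following are equivalent.*

*(a) In some equilibrium, all early firms earn zero revenue.*

*(b) In every equilibrium, all early firms earn zero revenue, and would do so whatever prices they posted.*

*(c) For every early firm $i$ and every task $t$ with $\kappa_{it}>\underline\kappa_i$,*
$$\underline\kappa_i/\kappa_{it}\ge\theta(S_{it}).$$

*When $N=2$, the equivalence also holds for $f=0$.*

Condition (c) does not involve the order of the early firms, or any comparison between two of them. The reason is that the latecomer's cost of taking the whole market is set by a single rival, the one with the smallest $\underline\kappa_ip_i$. If that rival is excluded, additional rivals only make a high price less attractive. An excluded firm can therefore earn revenue only when a non-excluded firm also does.

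The next result shows that borderline firms are exceptional, and evaluates the threshold when all tasks share a demand shape.

**Proposition 1.**

*(i) Fix the models and replace each $D_t$ by $w_tD_t$. For Lebesgue-almost every $w\in(0,\infty)^T$, no early firm is borderline.*

*(ii) If $D_t=a_td$ for a strictly decreasing function $d$, then no early firm is borderline and $\theta(S)=a(S)/a([T])$.*

In case (ii), the latecomer takes all revenue exactly when
$$\kappa_{it}\,a(S_{it})\le\underline\kappa_i\,a([T])\qquad\text{for all }i<N,\ t\in[T]. \tag{3}$$
This can be checked in $O(NT\log T)$ operations, and the shape $d$ plays no role. For $N=T=2$ it reads $\kappa_2/\kappa_1\ge a_1/(a_1+a_2)$, which is Mahmood's condition with the equality case included.

## 5 Structural analysis under comparable elasticities

We now turn to the optimal price. Let $\eta_t(p):=-pD_t'(p)/D_t(p)$ denote the elasticity of task $t$.

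**Assumption 2.** Each $D_t$ is continuously differentiable, and the following hold.

(a) For each nonempty $S$ there is $m_S>0$ with $F_S'>0$ on $[0,m_S)$ and $F_S'<0$ on $(m_S,\infty)$.

(b) For all tasks $s,t$ and all $0<x<p\le\max_Sm_S$,
$$F_s(p)\big(\eta_s(p)-\eta_t(x)\big)>F_s(x)\big(\eta_s(x)-\eta_t(x)\big).$$

Part (b) requires elasticity to grow with price quickly enough to offset its variation across tasks.

**Proposition 2.** *Assumption 2 holds in each of these cases:*

*(i) $D_t=a_td$, where $d$ is continuously differentiable with strictly increasing elasticity;*

*(ii) $D_t(p)=a_te^{-b_tp}$, where $\max_tb_t\le2\min_tb_t$.*

Case (i) includes exponential, logit and Gaussian shapes, as well as $(1+p)^{-k}$ for $k>1$. In case (ii), the decay rates need not be ordered by competitive ratio.

### 5.1 Pricing last under comparable elasticities

As its rival's price rises, the latecomer's preference between two nested sets of tasks changes at most once.

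**Lemma 2.** *Suppose Assumption 2 holds. Let $\emptyset\ne S\subsetneq S'$ and $\kappa,\kappa'>0$. There is a crossing price $\hat q\in[0,\infty)$ such that $G_S(\kappa q)-G_{S'}(\kappa'q)$ is positive for $0<q<\hat q$ and negative for $q>\hat q$. Moreover, $\hat q>0$ if and only if $\kappa\,a(S)>\kappa'a(S')$.*

Taking $S'=[T]$ shows that no firm is borderline and that $\theta(S)=a(S)/a([T])$. Hence (3) is also the exact condition under Assumption 2, for any number of firms.

### 5.2 Pricing ahead of one competitor

Let $N=2$ and $f=0$. List the distinct competitive ratios as $\kappa_1>\dots>\kappa_K$. Let $S_k$ be the set of tasks with ratio at least $\kappa_k$, and let $U_k:=[T]\setminus S_k$. For $j<l$, let $q_{jl}$ be the crossing price of $G_{S_j}(\kappa_jq)$ and $G_{S_l}(\kappa_lq)$. Define
$$Q_k:=\max_{j\le k}\ \min_{l>k}\ q_{jl},\qquad 1\le k<K.$$

**Theorem 2.** *Suppose Assumption 2 holds. In every equilibrium, the first mover earns*
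$$R^*=\max_{1\le k<K}F_{U_k}\big(\min\{Q_k,m_{U_k}\}\big), \tag{4}$$
*where $R^*=0$ if $K=1$. If $R^*>0$, its price is $\min\{Q_k,m_{U_k}\}$ for a maximizing $k$. All the $Q_k$ can be computed from at most $2K$ crossing prices and $O(K)$ further operations.*

Below $Q_k$, the latecomer leaves all of $U_k$ to the first mover. Above $Q_k$, it takes part of $U_k$. The first mover therefore charges the monopoly price for the tasks it keeps, unless that price exceeds the corresponding limit.

**Corollary 1.** *Let $D_t(p)=a_te^{-bp}$. For $j<l$, put $\alpha=a(S_j)/a(S_l)$, $\rho=\kappa_l/\kappa_j$, and $\omega=-\mathcal W(-\alpha/e)$, where $\mathcal W$ is the principal branch of the Lambert function. Then (4) holds with $m_{U_k}=1/b$ and*
$$q_{jl}=\begin{cases}\dfrac{\omega}{b\kappa_l}&\text{if }\rho\le\omega,\\[2mm] \dfrac{\log(\alpha/\rho)}{b(\kappa_j-\kappa_l)}&\text{if }\omega<\rho<\alpha,\\[2mm] 0&\text{if }\rho\ge\alpha.\end{cases}$$

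For two tasks, $Q_1=q_{12}$, and this is Theorem 4 of Mahmood (2024).

For a three-task example, take base demands $(100,200,400)$ and $b=1/2$. With ratios $(4,2,1)$, the products $\kappa_ka(S_k)$ are $(400,600,700)$, so the first mover earns nothing. With ratios $(4,3,1)$, it charges $\log(9/7)$, keeps the third task, and earns about $88.7$. A weaker performance on the second task helps it, because the latecomer now prefers a high price.

The factor of two in Proposition 2 cannot be increased.

**Proposition 3.** *For every $\beta>2$, there is a market with two firms, two tasks, and exponential demands with $b_2/b_1=\beta$, in which (3) holds strictly but the first mover earns positive revenue in every equilibrium. In this market, every sufficiently small positive price loses both tasks.*

Beyond this factor, the prices that earn revenue need not form an interval starting at zero.

### 5.3 Pricing ahead of many competitors

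Theorem 1 decides whether any early firm earns revenue. Deciding this for a specified firm is much harder.

**Theorem 3.** *Given a quantified Boolean formula $\Psi$, one can construct in polynomial time a market with $D_t(p)=a_te^{-p}$ and a number $f_0>0$ such that, for every $f\in[0,f_0]$:*

*(i) if $\Psi$ is true, firm 1 earns revenue at least $2f_0$ in every equilibrium;*

*(ii) if $\Psi$ is false, firm 1 earns zero revenue in every equilibrium.*

*The numbers $a_t$, $V_{it}$ and $f_0$ are ratios of polynomially bounded integers. Consequently, it is PSPACE-hard to decide whether the first mover earns revenue, or to approximate its revenue within any multiplicative factor.*

The hardness does not depend on equilibrium selection, release costs, or high numerical precision. Unless P = PSPACE, formula (4) has no efficiently computable extension to arbitrarily many firms.

## 6 Conclusion

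Whether the last firm takes an entire generative AI market can be determined one rival at a time. For a common demand shape, or for exponential demands with decay rates within a factor of two, the answer depends only on base demands and competitive ratios. Under comparable elasticities, the first mover's optimal price against one competitor is explicit for any number of tasks. Against many competitors, even deciding whether it can earn revenue is PSPACE-hard.

**Limitations.** We retain complete information, one price per firm, and zero serving costs, and we require demand to be positive at every price. Theorem 1 does not classify borderline markets, and formula (4) requires Assumption 2. Theorem 3 uses a growing number of firms, and we prove no matching upper bound. An explicit optimal price for a fixed $N\ge3$ remains open.

**Societal impact.** Condition (3) is unchanged when all of one firm's success probabilities are multiplied by a constant. In this model, a single provider can therefore take the market without having the best technology, however many potential competitors there are.

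## Appendix A: Proofs

### Proof of Lemma 1

At price $p$, the latecomer earns at most $R(p)$. Fix $p\in(0,\infty)$. At any lower price, it is strictly cheapest on every task with $p\le c_t$. Letting that price increase to $p$ shows that its equilibrium revenue is at least $R(p)$. Its revenue therefore equals both $R(p_N)$ and $\sup R$.

If all early prices are positive, then $\sup R>0$. Hence $0<p_N<\infty$ and some task has $p_N\le c_t$. Since demands are positive, earning $R(p_N)$ requires winning every such task. ∎

### Proof of Theorem 1

The set of $\rho$ in the definition of $\theta(S)$ is open and closed downward in $(0,\infty)$. It is nonempty by (1) and does not contain $1$, so it equals $(0,\theta(S))$. Substituting $x=\kappa_{it}q$ in (2) shows that (c) holds exactly when no early firm is viable. As none is borderline, this means that all are excluded.

**Claim.** Suppose some early firms are in the market, all at positive prices. If an excluded firm $j$ attains $c:=\min_i\underline\kappa_ip_i$, then the latecomer wins every task.

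To prove the claim, note that $c=\min_tc_t$. If $c=\infty$, apply Lemma 1. Otherwise, take $p>c$. The set $\{s:p\le\kappa_{js}p_j\}$ contains $\{s:p\le c_s\}$. If it is empty, then $R(p)=0<G_{[T]}(c)$. If not, it equals $S_{jt}$ for some $t$ with $\kappa_{jt}>\underline\kappa_j$ and $p\le\kappa_{jt}p_j$. Since $j$ is excluded,
$$R(p)\le G_{S_{jt}}(\kappa_{jt}p_j)<G_{[T]}(c).$$
On the other hand, $\max_{p\le c}R(p)=G_{[T]}(c)$. Lemma 1 gives $p_N\le c$, and the claim follows.

**(c) implies (b).** If an early firm posts zero, every task is sold at price zero. If no early firm enters, there is nothing to prove. In all other cases the claim applies.

**(b) implies (a).** This holds because an equilibrium exists.

**(a) implies (c).** Suppose (c) fails. Let $i$ be the last viable early firm, and let $q$ satisfy (2). Choose $t^*$ with $\kappa_{it^*}=\underline\kappa_i$, and set $f_0:=qD_{t^*}(q)$.

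Suppose that $0<f<f_0$ and that all early firms earn zero revenue in some equilibrium. They must all stay out on its path. Let firm $i$ deviate by posting $q$. We show that it wins $t^*$.

*Case 1: no later early firm enters.* By (2),
$$\max R>G_{[T]}(\underline\kappa_iq)=\max_{p\le\underline\kappa_iq}R(p).$$
Hence $p_N>\underline\kappa_iq$, and firm $i$ wins $t^*$.

*Case 2: some later early firms enter.* All of them are excluded. By subgame perfection, each earns at least $f>0$. Their prices are therefore positive, and the latecomer does not win every task. By the claim, none of these entrants attains $c$. Thus every such entrant $j$ satisfies
$$\kappa_{it^*}q=c<\underline\kappa_jp_j\le\kappa_{jt^*}p_j.$$
Lemma 1 also gives $p_N>c$. Dividing these inequalities by $V_{Nt^*}$ shows that firm $i$ is strictly cheapest on $t^*$.

In both cases the deviation yields profit at least $f_0-f>0$, a contradiction. If $N=2$ and $f=0$, Case 1 shows directly that the first mover can secure revenue $f_0>0$. ∎

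### Proof of Proposition 1

(i) Fix $i$ and a task $t^*$ with $\kappa_{it^*}=\underline\kappa_i$. This task belongs to no $S_{it}$ with $\kappa_{it}>\underline\kappa_i$. Increasing $w_{t^*}$ therefore leaves the left side of (2) unchanged and strictly increases the right side. If firm $i$ is not viable at one value of $w_{t^*}$, it is excluded at every larger value. So each line in this coordinate direction contains at most one borderline point.

The set of $w$ where $i$ is viable is open. The set where it is not excluded is $\sigma$-compact, being a finite union of projections of closed subsets of $(0,\infty)^{T+1}$. The borderline set is thus measurable, and it is null by Fubini's theorem.

(ii) Let $\alpha=a(S)/a([T])$. If $\rho<\alpha$, then (1) gives $G_S(x)>G_{[T]}(\rho x)$ for small $x$. If $\rho\ge\alpha$ and $0<p\le x$, then
$$F_S(p)=a([T])\,\alpha p\,d(p)<a([T])\,\alpha p\,d(\alpha p)=F_{[T]}(\alpha p)\le G_{[T]}(\rho x).$$
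Hence $G_S(x)<G_{[T]}(\rho x)$ for every $x>0$. Both assertions follow. ∎

### Proof of Proposition 2

(i) Let $\eta$ be the common elasticity, so that $F_S'=a(S)\,d\,(1-\eta)$. The function $\eta$ increases strictly from zero. It exceeds one somewhere because $F_S(p)\to0$. This proves (a). In (b), the left side is positive and the right side is zero.

(ii) Let $b=\min_tb_t$. We have $F_t'(p)=a_te^{-b_tp}(1-b_tp)$. This is strictly decreasing on $[0,2/b_t]\supseteq[0,1/b]$, non-positive at $1/b$, and negative beyond $1/b$. Summing over $S$ proves (a), with $m_S\le1/b$.

For (b), fix $x>0$ and let $\psi(p):=F_s(p)(b_sp-b_tx)$ on $[x,1/b]$. With $z=b_sp$,
$$\psi'(p)=a_se^{-z}\big[z(2-z)-b_tx(1-z)\big].$$
Here $0<z\le2$ and $0<b_tx\le2z$. If $z\le1$, the bracket is at least $z(2-z)-2z(1-z)=z^2>0$. If $z>1$, it is at least $b_tx(z-1)>0$. Thus $\psi(p)>\psi(x)$ for $p>x$, which is (b). ∎

### Proof of Lemma 2

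By Assumption 2(a), $G_S(x)=F_S(\min\{x,m_S\})$. This is continuously differentiable because $F_S'(m_S)=0$. Put $H_S:=\sum_{s\in S}\eta_sF_s$, so that $pF_S'(p)=F_S(p)-H_S(p)$. Let $g(q):=G_S(\kappa q)-G_{S'}(\kappa'q)$.

Suppose $g(q)=0$ with $q>0$. Set $p=\min\{\kappa q,m_S\}$ and $x=\kappa'q$. Since $G_{S'}(x)=F_S(p)<F_{S'}(p)$, we have $x<p$ and $x<m_{S'}$. Hence $F_{S'}(x)=F_S(p)$, and
$$qg'(q)=pF_S'(p)-xF_{S'}'(x)=H_{S'}(x)-H_S(p).$$
Choose $t\in S'\setminus S$ with the largest $\eta_t(x)$. Then
$$H_{S'\setminus S}(x)\le\eta_t(x)F_{S'\setminus S}(x)=\eta_t(x)\big(F_S(p)-F_S(x)\big)<H_S(p)-H_S(x).$$
The last inequality is Assumption 2(b) summed over $s\in S$. It follows that $g'(q)<0$.

Thus $g$ crosses downward at every positive zero, so it has at most one. It is negative for large $q$ because $\max F_S<\max F_{S'}$. Let $\hat q$ be the positive zero, or $0$ if there is none. This gives the stated sign pattern.

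By (1), $g(q)/q\to\kappa a(S)-\kappa'a(S')$ as $q\downarrow0$. This proves the last assertion when the limit is nonzero. Suppose the limit is zero and $g(q)>0$ for some $q$. A slight increase in $\kappa'$ keeps $g(q)>0$ and makes $g$ negative near zero. That contradicts the sign pattern for the new $\kappa'$, so $\hat q=0$. ∎

### Proof of Theorem 2

Write $h_k(q):=G_{S_k}(\kappa_kq)$. If the first mover posts $q\in(0,\infty)$, then $\max R=\max_kh_k(q)$. By Lemma 1, the latecomer wins some $S_k$ at a price $p_N\le\kappa_kq$. This $k$ maximizes $h_k(q)$, since $h_k(q)\ge R(p_N)=\max R$. Note also that $R^*=\max_{k<K}G_{U_k}(Q_k)$.

**Upper bound.** Suppose the first mover earns positive revenue, so that $0<q<\infty$ and $k<K$. We have $h_k(q)\ge h_l(q)$ for all $l>k$, so Lemma 2 gives $q\le\min_{l>k}q_{kl}\le Q_k$. Its revenue is therefore
$$F_{U_k}(q)\le G_{U_k}(Q_k)\le R^*. \tag{5}$$

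**Lower bound.** Fix any $k<K$ and $0<q<Q_k$. Some $j\le k$ has $q<q_{jl}$ for all $l>k$, and hence $h_j(q)>h_l(q)$ for all $l>k$. Every maximizing index is then at most $k$, and the first mover earns at least $F_{U_k}(q)$. Taking the supremum over $q$ and $k$ shows that its equilibrium revenue is at least $R^*$.

If $R^*>0$, equality holds throughout (5) at the equilibrium price. By Assumption 2(a), this forces $q=\min\{Q_k,m_{U_k}\}$ for a maximizing $k$.

**Computation.** We build the upper envelope of the $h_k$ by the usual stack scan for convex hulls (Graham, 1972). After processing $h_1,\dots,h_{l-1}$, the stack holds pairs $(j,z)$ that increase in both coordinates, starting from $z=0$. On the open interval from $z$ to the next entry's $z$, or to $\infty$ for the top entry, $h_j$ is the unique largest of these functions.

Start with $(1,0)$. To insert $l$, pop the top entry $(j,z)$ as long as $q_{jl}\le z$. Then push $(l,q_{jl})$ for the remaining top entry, or $(l,0)$ if the stack is empty.

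To verify this step, let $z^*=\max_{j<l}q_{jl}$. By Lemma 2, $h_l$ is strictly below the old envelope on $(0,z^*)$ and strictly above it on $(z^*,\infty)$. If $(j,z)$ is popped, then $h_l$ exceeds the envelope on that entry's interval, so $z^*\le z$. At the first retained entry $(j,z)$, we have $z^*\ge q_{jl}>z$. Thus $z^*$ lies in the closure of that entry's interval. Continuity gives $h_l(z^*)=h_j(z^*)$, so $z^*=q_{jl}$, as required.

Each crossing computation is followed by a pop or a push, so there are at most $2K$ of them.

We showed above that all maximizing indices are at most $k$ when $0<q<Q_k$. When $q>Q_k$, every $j\le k$ is beaten by some $l>k$. Therefore $Q_k$ is the $z$-coordinate of the first entry in the final stack whose index exceeds $k$. One pass reads off all the $Q_k$. ∎

### Proof of Corollary 1

Every $F_S$ peaks at $1/b$. The number $\omega\in(0,1)$ satisfies $\omega e^{-\omega}=\alpha/e$, so $\omega<\alpha$. The case $\rho\ge\alpha$ follows from Lemma 2. In the other cases, it suffices to check that $h_j(q)=h_l(q)$ at the stated positive value $q$.

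If $\rho\le\omega$, then $b\kappa_lq=\omega<1\le b\kappa_jq$. Hence
$$h_j(q)=\frac{a(S_j)}{be}=\frac{a(S_l)\,\omega e^{-\omega}}{b}=h_l(q).$$

If $\omega<\rho<\alpha$, then $\rho e^{-\rho}>\alpha/e$, so $b\kappa_jq=\log(\alpha/\rho)/(1-\rho)<1$. Both caps are below $1/b$, and
$$h_j(q)/h_l(q)=(\alpha/\rho)e^{-b(\kappa_j-\kappa_l)q}=1.\qquad∎$$

### Proof of Proposition 3

Choose $\alpha\in(1/(\beta-1),1)$, and let $D_1(p)=\alpha e^{-p}$ and $D_2(p)=(1-\alpha)e^{-\beta p}$. Both revenue functions increase near zero. For small $x>0$, a Taylor expansion gives
$$G_{\{1\}}(x)-G_{\{1,2\}}(\alpha x)=\alpha(1-\alpha)\big(\alpha(\beta-1)-1\big)x^2+O(x^3)>0.$$
Hence $\alpha<\theta(\{1\})\le1$.

Choose models with $\alpha<\kappa_2/\kappa_1<\theta(\{1\})$. The one nontrivial inequality in (3) then holds strictly. The first mover is viable, so it earns positive revenue in every equilibrium by Theorem 1. For small $q>0$, however, (1) gives $G_{\{1\}}(\kappa_1q)<G_{\{1,2\}}(\kappa_2q)$, and the latecomer wins both tasks. ∎

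### Proof of Theorem 3

Let $\Psi$ quantify the variables $\xi_1,\dots,\xi_n$, in this order, over a CNF formula $\varphi$. Deciding whether $\Psi$ is true is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Firms.** Firm 1 is followed by an *anchor*, and then by the *circuit firms*
$$X_1,B_1,\ \dots,\ X_n,B_n,\quad \bar B_1,\dots,\bar B_n,\quad\text{one firm per clause},\quad\Phi,\ \bar\Phi.$$
The $X_j$ are *choosers*, and the other circuit firms are *gates*. Each gate has inputs that move before it:

- The input of $B_j$ is $X_j$, and the input of $\bar B_j$ is $B_j$.
- A clause gate has input $B_j$ for each of its literals $\xi_j$, and $\bar B_j$ for each of its literals $\neg\xi_j$.
- The inputs of $\Phi$ are the clause gates, and the input of $\bar\Phi$ is $\Phi$.

**Tasks.** Put $L=1/64$ and $\ell=1/512$. We specify performance through a *reach* $v_{it}$.

| Task | Base demand | Listed reaches |
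|---|---|---|
| home task of each circuit firm $Y$ | $w_Y$ | $1$ for $Y$ |
| switch task of each gate $Y$ | $4w_Y/\ell$ | $\ell$ for $Y$; $1/4$ for each input |
| discount task of $X_j$ | $62w_{X_j}$ | $L$ for $X_j$ |
| bonus task of $X_j$ | $1$ | $1$ for $X_j$; $1/4$ for its opponent |
| prize task | $1$ | $4$ for firm 1; $1/4$ for $\bar\Phi$ |
| large task | $9M$ | $1$ for firm 1 |

The *opponent* of $X_j$ is $\bar\Phi$ if $\xi_j$ is existential, and $\Phi$ if it is universal. The number $M$ is the total base demand of all tasks except the large one.

The weights are defined in reverse order of play. For a gate $Y$, let $w_Y$ be one plus twice the total base demand of the tasks on which $Y$ has reach $1/4$. For a chooser, let $w_{X_j}=4w_{B_j}/\ell$, the base demand of the switch task of $B_j$. The gates form five layers, so all weights are polynomially bounded integers.

Set
$$\delta=\frac1{40M},\qquad\varepsilon=\frac1{256M},\qquad\gamma=\frac{\varepsilon}{40M},\qquad f_0=\frac\gamma4,$$
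and note that $\delta<\ell$. Unlisted reaches are $1/2$ for firm 1, $1$ for the anchor, and $\delta/2$ for circuit firms. Finally, set $V_{it}=\sigma_iv_{it}/2$, where $\sigma_i$ is $\gamma$ for firm 1, $1$ for the anchor, and $\varepsilon$ for circuit firms. All these values lie in $(0,1)$.

Fix $f\in[0,f_0]$ and any equilibrium.

**Normalization.** Write $y=p_1/\gamma$, and let $u$ be the anchor's price. Call the first two moves *admissible* if both firms enter, $0<u\le\min\{y,2\}$, and $f\le\varepsilon u/2$.

After admissible moves, write a circuit firm's price as $\varepsilon ux$. Divide all user costs by $2u$ and call the results *bids*. A circuit firm with reach $v$ bids $x/v$, and the anchor bids $1$ everywhere. Firm 1 bids $y/u$ on the large task, $y/(4u)\ge1/4$ on the prize, and at least $2$ elsewhere.

In Steps 1–3, we measure money in units of $\varepsilon u$. The release cost is then at most $1/2$. A circuit firm earns $xe^{-\varepsilon ux}$ times the base demand it wins, and $1-2\varepsilon\le e^{-\varepsilon ux}\le1$ for $x\le1$.

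Call a history *orderly* if its first two moves are admissible and every circuit firm that has moved has entered with $x\ge\delta$. In an orderly complete play, circuit firms bid at least $2$ on their unlisted tasks and cannot win them. A circuit firm with $x<1$ wins its home task, and one with $x>1$ wins nothing.

**Step 1. After an orderly history, the equilibrium continuation is orderly, and each remaining firm $Y$ earns at least $3w_Y/4$.**

We use backward induction. If the next firm $Y$ posts $x\in[\delta,1)$, the continuation is orderly and $Y$ wins its home task. Letting $x\uparrow1$ gives revenue at least $(1-2\varepsilon)w_Y\ge3w_Y/4$ in the limit, which exceeds the release cost. So $Y$ enters and earns at least this amount. Any $x<\delta$ earns at most $10M\delta=1/4$, so $Y$ chooses $x\ge\delta$.

**Step 2. Gates compute NOR.**

Call a gate *high* if $1/2\le x\le1$, and *low* if $x\le\ell$. Consider a gate of weight $w$ that moves after an orderly history.

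If $x>\ell$, it loses its switch task and wins base demand at most $3w/2$. Step 1 then forces $1/2\le x\le1$. So the gate is high or low, and it earns at most $3w/2$ when high.

If every input has posted $x\ge1/2$, the inputs bid at least $2$ on the switch task. Letting its own $x$ increase to $\ell$, the gate secures $(1-2\varepsilon)4w>3w/2$. It is therefore low.

If some input has posted $x\le L$, the gate can win its switch task only by posting at most $4L\ell$. A low price then earns at most
$$4L\ell\cdot\frac{4w}{\ell}+\ell\cdot\frac{3w}2=\frac w4+\frac{3w}{1024}<\frac{3w}4.$$
It is therefore high.

Declare $\xi_j$ true when $B_j$ is low and false when $B_j$ is high. Since $\ell\le L$, every gate after $B_n$ is low exactly when none of its inputs is low. Thus $\bar B_j$ is low exactly when $\xi_j$ is false, and a clause gate is low exactly when its clause is false. It follows that $\Phi$ is low exactly when $\varphi$ is true, and $\bar\Phi$ is low exactly when $\varphi$ is false.

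**Step 3. After admissible first moves, the resulting assignment satisfies $\varphi$ if and only if $\Psi$ is true.**

We prove the following by downward induction on $j$. Consider any orderly history ending with $B_j$, or with the anchor if $j=0$, in which each of $B_1,\dots,B_j$ is high or low. Then the continuation satisfies $\varphi$ exactly when $\Psi$, with $\xi_1,\dots,\xi_j$ fixed to their declared values, is true.

The case $j=n$ is immediate. For $j<n$, let $X=X_{j+1}$ and $w=w_X$. Call a value of $\xi_{j+1}$ *good* if it makes the remaining quantified formula true when $\xi_{j+1}$ is existential, or false when it is universal. It suffices to show that a good value is produced whenever one exists.

After any $x\ge\delta$ and the response of $B_{j+1}$, the induction hypothesis applies. By Step 2, the opponent of $X$ ends up high if the value produced is good, and low otherwise.

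*If a good value exists, $X$ earns more than $w$.* If true is good, let $x\uparrow1$. Then $B_{j+1}$ is low, and $X$ wins its home and bonus tasks. If false is good, let $x\uparrow L$. Then $B_{j+1}$ is high, and $X$ wins its home, discount and bonus tasks, together with the switch task of $B_{j+1}$. These have total base demand $64w+1$. In either case, the equilibrium revenue of $X$ is at least
$$(1-2\varepsilon)(w+L)>w,$$
because $2\varepsilon(w+L)\le2\varepsilon M=1/128<L$.

*If the value produced is not good, $X$ earns at most $w$.* Its opponent bids at most $4\ell=L/2$ on the bonus task. This gives the following bounds.

| Price of $X$ | Tasks it can win | Revenue at most |
|---|---|---|
| $x>1$ | none | $0$ |
| $1/4<x\le1$ | home | $w$ |
| $L<x\le1/4$ | home, switch | $w/2$ |
| $L/2<x\le L$ | home, switch, discount | $64wL=w$ |
| $\delta\le x\le L/2$ | home, switch, discount, bonus | $(64w+1)L/2\le w$ |

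These two statements complete the induction.

**Step 4. The anchor responds admissibly.**

Let $r(p)=pe^{-p}$ and $\bar y=\min\{y,1\}$. Suppose that firm 1 has entered with $0<y<\infty$ and that $f\le\varepsilon\bar y/4$. Then every $u\in[\bar y/2,\min\{y,2\}]$ is admissible. We show that the anchor enters, wins the large task, and posts
$$\bar y/2<u\le\min\{y,2\}.$$

As $u\uparrow\bar y$, Step 1 shows that the anchor wins the large task. Since $9Mr(\bar y)>f$, it enters and earns at least $9Mr(\bar y)$.

Firm 1 has reach at least $1/2$ everywhere, so the anchor wins nothing if $u>2y$. For $u\le2y$, we have $r(u)\le2r(\bar y)$. Without the large task, the anchor would therefore earn at most $2Mr(\bar y)$. Hence it wins the large task, which requires $u\le y$.

Total base demand is $10M$, so $r(u)\ge0.9\,r(\bar y)$. If $u\le\bar y/2$, then $r(u)\le(\sqrt e/2)\,r(\bar y)<0.9\,r(\bar y)$. If $u>2$, then $\bar y=1$ and $r(u)<(2/e)\,r(1)<0.9\,r(1)$. Both cases are impossible.

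**Step 5. The first mover's revenue.**

Suppose $\Psi$ is true, and let firm 1 post $p_1=\gamma$, so that $y=1$. Since $f\le f_0\le\varepsilon/4$, Step 4 applies and gives $u>1/2$. By Steps 2 and 3, $\bar\Phi$ is high. On the prize task, firm 1 bids less than $1/2$, and every other firm bids at least $1$. Firm 1 thus earns at least $r(\gamma)\ge\gamma/2=2f_0>f$. In equilibrium, it therefore enters and earns at least $2f_0$.

Suppose $\Psi$ is false and firm 1 earns positive revenue in equilibrium. Then $0<y<\infty$. Its revenue covers the release cost, so $f\le10M\gamma y=\varepsilon y/4$. Together with $f\le\varepsilon/4$, this gives $f\le\varepsilon\bar y/4$.

By Step 4, the first two moves are admissible and the anchor wins the large task. By Steps 2 and 3, $\bar\Phi$ is low, so it bids at most $4\ell<1/4$ on the prize and beats firm 1 there. On every other task, firm 1 bids at least $2$ and the anchor bids $1$. Firm 1 therefore wins no task, a contradiction. ∎
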